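\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\im}{\mathrm i}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{The Noise Spectrum Determines the Minimax Rate of\\ Polyak--\L ojasiewicz Optimization with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for minimizing an $L$-smooth, $\mu$-P\L{} function from one stream of gradient samples with Markovian noise. For every continuous positive spectral density $S$ of the noise, the best suboptimality achievable with probability $1-\delta$ after $k$ samples is, for large $k$ and up to absolute constants,
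\[
\frac{S(0)\log(1/\delta)+\kappa\min_\omega S(\omega)}{\mu k},\qquad \kappa=L/\mu .
\]
The condition number thus multiplies the noise power at the quietest frequency, which can be far smaller than the long-run variance $S(0)$. The upper bound is attained by a method that finds this frequency from the data and switches its queries between two points at that frequency. Its guarantee is dimension-free, holds under the ABC condition, and extends to all times at the cost of an iterated logarithm. The lower bound applies to all randomized algorithms. In contrast, SGD incurs $\kappa S(0)/(\mu k)$ for every choice of stepsizes in $[0,1/L]$. One consequence is that positively correlated data can be easier to optimize from than independent data of the same variance, by a factor polynomial in $\kappa$.
\end{abstract}

\section{Introduction}
We study the problem $\min_{x\in\R^d}f(x)$ when the algorithm chooses one point $q_k$ at each time $k$ and observes
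\begin{equation}\label{eq:oracle}
G_k=g(q_k,Z_k)+M_{k+1}.
\end{equation}
Here $\{Z_k\}$ is a Markov chain, the stationary mean of $g(x,\cdot)$ is $\nabla f(x)$, and $\{M_k\}$ is a martingale difference sequence. Write $\Delta(x)=f(x)-\inf f$. The objective is $L$-smooth and satisfies the Polyak--\L ojasiewicz (P\L) condition \cite{polyak,karimi}
\begin{equation}\label{eq:pl}
\|\nabla f(x)\|^2\ge 2\mu\Delta(x),\qquad x\in\R^d .
\end{equation}

Kar, Chandak, Singh, Moulines, Bhatnagar and Bambos \cite{kar} analyzed stochastic gradient descent (SGD) in this model, with applications that include token algorithms and subsampling for privacy. They obtained a uniform-in-time high-probability bound of order $\tmix^2\log(k/\delta)/(\mu^2k)$, where $\tmix$ is the mixing time. Sarkar, Chakrabartty and Aggarwal \cite{sarkar} reduced $\tmix^2$ to $\tmix$, up to logarithms, and showed that linear dependence is necessary in the worst case.

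These results concern one algorithm and the least favorable chain with a given mixing time. They leave open how much a given pattern of temporal correlation costs the best algorithm. A natural guess is that the variance in the rate $\kappa\sigma^2/(\mu k)$ for independent samples should be replaced by the long-run variance, which governs the central limit theorem for SGD \cite{hu}.

We show that this guess can be too large by a factor of order $\kappa$. The long-run variance is the value at frequency zero of the spectral density $S$ of the noise, and it does govern the estimation of one gradient. But a P\L{} problem requires about $\kappa$ gradients in sequence. After the first, only \emph{differences} of gradients are needed, and a difference can be measured at any frequency the algorithm chooses.

\subsection{Our Contributions}
\begin{itemize}
\item We give an algorithm whose suboptimality has leading term
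\[
\frac{\kappa\min S+S(0)\log(\log k/\delta)}{\mu k}
\]
simultaneously for all $k$ after a burn-in (Theorem~\ref{thm:upper}). It works under the assumptions of \cite{kar}, uses one gradient per sample, and does not know $S$. Martingale noise adds its variance to $S$.
\item We prove a matching fixed-time lower bound for every continuous positive $S$ and every randomized algorithm (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\item We show that SGD pays $\kappa S(0)/(\mu k)$ even if its stepsizes in $[0,1/L]$ are chosen with knowledge of $f$ and of all the noise (Theorem~\ref{thm:sgd}).
\item We evaluate the rate in three examples (Section~\ref{sec:app}). For geometrically decaying correlations with correlation time $\sqrt\kappa$, the minimax error is \emph{smaller} than for independent data by a factor of order $\sqrt\kappa$, while that of SGD is larger by at least this factor.
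\end{itemize}

\subsection{Related Works}
First-order methods with linear dependence on the mixing time, and related lower bounds, appear in \cite{bresler,dorfman,beznosikov,sarkar}. Lower bounds proved on quadratics correspond to our term $S(0)$. Even \cite{even} gives bounds for finite chains in terms of hitting times. For zeroth-order methods, Prokhorov et al.\ \cite{prokhorov} found that the dimension and the mixing time enter additively. That result is closest in spirit to ours, although correlation gives no gain there. Choquette-Choo et al.\ \cite{choquette} use the frequency domain to design anticorrelated privacy noise that beats independent noise. In our setting the noise is given, and a gain occurs even when the long-run variance increases.

For P\L{} objectives, Yue, Fang and Lin \cite{yue} proved that deterministic methods cannot be accelerated. Masiha, Kiyavash and Thiran \cite{masiha} proved the lower bound $\kappa\sigma^2/(\mu k)$ for independent samples. Their oracle follows Arjevani et al.\ \cite{arjevani} and hides a coordinate that depends on the query. We borrow chain-like functions and random rotations from \cite{carmon,arjevani}, but need a different function because our noise is additive and has a prescribed spectrum. Information arguments that proceed stage by stage also appear in zeroth-order optimization \cite{xia}.

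Our algorithm combines the anchor of SVRG \cite{svrg} with lock-in detection, a classical measurement technique \cite{dicke}. SVRG evaluates one sample at two points, which \eqref{eq:oracle} does not permit. The role of $\min S$ parallels low-power communication over a colored Gaussian channel \cite{cover}. Martingale approximation of Fourier sums is also classical; see \cite{wu}. To our knowledge, $\min S$ has not previously been identified as a complexity parameter in optimization.

\subsection{Outline and Notation}
Section~\ref{sec:form} states the assumptions, Section~\ref{sec:res} the results, and Section~\ref{sec:outline} the main steps of the proofs. Section~\ref{sec:app} gives applications. Complete proofs are in the appendices.

Norms are Euclidean, on $\R^d$ or $\mathbb C^d$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Constants are not optimized. We put $[i]=\{1,\dots,i\}$ and $s_+=\max(s,0)$, and abbreviate $\tmix$ to $\tau$ in proofs.

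\section{Problem Formulation}\label{sec:form}
An algorithm chooses the query $q_k$ and an output $\hat x_k$ as measurable functions of $G_0,\dots,G_{k-1}$ and an independent random seed. It does not observe $Z_k$. The seed, $Z_k$ and $M_k$ are measurable with respect to $\cF_k$, for a filtration $\{\cF_k\}$.

\begin{assumption}\label{as:f}
The function $f$ is bounded below, has an $L$-Lipschitz gradient, and satisfies \eqref{eq:pl}, with $\kappa=L/\mu\ge1$.
\end{assumption}

Smoothness gives $\|\nabla f\|^2\le2L\Delta$. Along the gradient flow, \eqref{eq:pl} gives $\frac{d}{dt}\sqrt\Delta\le-\sqrt{\mu/2}\,\|\dot x\|$. The flow started at $y$ therefore converges to a point $y^\star$ in the set $X^\star$ of minimizers, and, as in \cite{karimi},
\begin{equation}\label{eq:qg}
\mu\|y-y^\star\|^2\le2\Delta(y).
\end{equation}

\begin{assumption}\label{as:Z}
The process $\{Z_k\}$ is Markov with respect to $\{\cF_k\}$, with kernel $P$, invariant law $\nu$ and any initial law. For an integer $\tmix\ge1$,
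\[
\sup_{z}\sup_E|P^j(z,E)-\nu(E)|\le2^{-\lfloor j/\tmix\rfloor},\qquad j\ge0 .
\]
Each $g(\cdot,z)$ is $L_g$-Lipschitz, and $\int g(x,z)\,\nu(dz)=\nabla f(x)$.
\end{assumption}

\begin{assumption}[ABC condition]\label{as:abc}
We have $\E[M_{k+1}\mid\cF_k]=0$, and
\[
\|g(x,z)\|^2\le A\|\nabla f(x)\|^2+B\Delta(x)+C\quad\text{for all }x,z.
\]
Almost surely, $\|G_k\|^2$ satisfies the same bound with $x=q_k$.
\end{assumption}

Put $\bar B=2AL+B$ and $\Theta=\tmix(1+L_g/\mu)^2+\bar B/\mu$. Let $\sigma_M^2\in[0,C]$ be any constant such that
\[
\E[\|M_{k+1}\|^2\mid\cF_k]\le\sigma_M^2+\bar B\Delta(q_k).
\]
The value $C$ is always valid, and $0$ is valid when there is no martingale noise.

A bounded function $\phi$ with values in $\R^d$ and $\nu\phi=0$ has \emph{spectral density}
\[
S_\phi(\omega)=\sum_{j\in\mathbb Z}\gamma_{|j|}\cos(j\omega),\qquad \gamma_j=\E_\nu\langle\phi(Z_0),\phi(Z_j)\rangle .
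\]
This function is nonnegative, even and $2\pi$-periodic. Its average is the variance $\gamma_0$, and $S_\phi(0)$ is the long-run variance. For $x\in X^\star$ write $S_x=S_{g(x,\cdot)}$, and define
\begin{equation}\label{eq:v}
v_0=\sigma_M^2+\sup_{x\in X^\star}S_x(0),\qquad
v_{\min}=\sigma_M^2+\sup_{x\in X^\star}\min_\omega S_x(\omega).
\end{equation}
We always have $v_{\min}\le v_0\le9\tmix C$ and $v_{\min}\le2C$.

\section{Results}\label{sec:res}
The following method takes a starting point $x_0$, the constants $L,\mu,\delta$, and a power of two $n_0$. The absolute constant $c_1$ is fixed in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Modulated gradient descent.} Set $K=\lceil3\kappa\rceil$ and $y=x_0$. For $n=n_0,2n_0,4n_0,\dots$, run the following epoch, which uses $2Kn$ samples.
\begin{enumerate}
\item \emph{Anchor.} Query $y$ for $Kn$ steps. Let $\bar G$ be the average response.
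\item \emph{Frequency.} Put $\Lambda=\log(Kn/\delta)$. Let $J$ be the least power of two with $J\ge c_1\Lambda$, and put $b=n/J$. Cut the first $n$ responses of step 1 into $J$ pilot blocks of length $b$. Let $\hat\omega$ minimize
\[
\hat S(\omega)=\frac1J\sum_{\text{blocks}}\frac1b\Big\|\sum_{t\in\text{block}}e^{\im\omega t}G_t\Big\|^2
\quad\text{over}\quad\Omega=\{2\pi l/b:1\le l<b\}.
\]
For $0\le t<n$, set $w_t=\cos(\hat\omega t)\big/\sum_{s=0}^{n-1}(\cos\hat\omega s)_+$.
\item \emph{Descent.} Start from $x^{(0)}=y$. For each $i=0,\dots,K-1$, number the next $n$ steps $t=0,\dots,n-1$. Query $x^{(i)}$ when $w_t>0$, and query $y$ otherwise. Then set
\[
x^{(i+1)}=x^{(i)}-\frac1L\Big(\bar G+\sum_{t=0}^{n-1}w_tG_t\Big).
\]
\item Replace $y$ by $x^{(K)}$.
\end{enumerate}
The output $\hat x_k$ is the current value of $y$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_2$ with the following property. Let Assumptions~\ref{as:f}--\ref{as:abc} hold, let $\delta\in(0,1)$ and $n_0\ge c_2\Theta\log(2\kappa\Theta/\delta)$, and put $K_0=2Kn_0$. With probability at least $1-\delta$, for all $k\ge K_0$,
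\[
\Delta(\hat x_k)\lesssim
\frac{\kappa v_{\min}+v_0\log(\frac{\log k}{\delta})}{\mu k}
+\frac{\kappa^2\tmix^2C\log^3(k/\delta)}{\mu k^2}
+\Big(\frac{K_0}{k}\Big)^3\Delta(x_0).
\]
For each fixed $k\ge K_0$, the same bound holds with probability at least $1-\delta$ with $\log(2/\delta)$ in place of $\log(\frac{\log k}{\delta})$.
\end{theorem}

Even for the worst chain, the first term is at most of order $(\kappa+\tmix\log(\frac{\log k}\delta))C/(\mu k)$.

\medskip\noindent\textbf{Lower bound for all algorithms.} Fix a continuous, even, $2\pi$-periodic function $S>0$ and constants $L\ge\mu>0$, $\Delta_0>0$, $\tmix$ and $C$. Let $\cP(S)$ be the class of instances, in any dimension, that satisfy Assumptions~\ref{as:f}--\ref{as:abc} with
\[
L_g=L,\quad A=2,\quad B=0,\quad M_k\equiv0,\quad\Delta(0)\le\Delta_0,\quad S_x\le S\ \text{ for all }x\in X^\star .
\]
Throughout, $\tmix$ and $C$ are assumed to exceed thresholds that depend only on $S$, given in Appendix~\ref{app:noise}. This ensures that the class contains noise with spectrum comparable to $S$.

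\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $\delta\in(0,1/8]$ and all sufficiently large $k$, every randomized algorithm has an instance in $\cP(S)$ on which
\[
\Pr\Big(\Delta(\hat x_k)\ge c\,\frac{S(0)\log(1/\delta)+\kappa\min S}{\mu k}\Big)>\delta .
\]
The threshold on $k$ does not depend on the algorithm. The instance has additive noise, $g(x,z)=\nabla f(x)+\xi(z)$, and a stationary chain on a compact state space.
\end{theorem}

Let $R_k(S,\delta)$ be the infimum of those $\epsilon$ for which some algorithm has $\Pr(\Delta(\hat x_k)>\epsilon)\le\delta$ on all of $\cP(S)$. On this class $v_0\le S(0)$ and $v_{\min}\le\min S$, and the last two terms in Theorem~\ref{thm:upper} are uniformly $o(1/k)$. The two theorems therefore give our main result.

\begin{corollary}\label{cor:minimax}
For $\delta\in(0,1/8]$ and all sufficiently large $k$,
\[
R_k(S,\delta)\asymp\frac{S(0)\log(1/\delta)+\kappa\min S}{\mu k}.
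\]
\end{corollary}

The minimum of $S$ is at most its average, with equality only for constant $S$. Among noise processes of a given variance, uncorrelated noise is therefore the worst case for the term containing $\kappa$.

\medskip\noindent\textbf{Lower bound for SGD.} The gain is not available to SGD. Put $\kappa_0=5\cdot10^7$.

\begin{theorem}\label{thm:sgd}
Let $\kappa\ge\kappa_0$. For every sufficiently large $k$ there is an instance in $\cP(S)$ on which the following holds with probability at least $3/4$. Simultaneously for all $\alpha_0,\dots,\alpha_{k-1}\in[0,1/L]$, the iterates $x_{t+1}=x_t-\alpha_tg(x_t,Z_t)$, $x_0=0$, satisfy
\[
\Delta(x_k)\gtrsim\frac{\kappa S(0)}{\mu k}.
\]
\end{theorem}

\section{Proof Outline}\label{sec:outline}
\noindent\textbf{Upper bound.} For $\hat\omega\in\Omega$ we have $\sum_{t<n}\cos\hat\omega t=0$ and $\sum_{t<n}\cos^2\hat\omega t\ge n/2$. Hence $\sum_{t<n}(\cos\hat\omega t)_+\ge n/4$, the positive weights $w_t$ sum to $1$, and the negative ones sum to $-1$. It follows that
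\begin{equation}\label{eq:demod}
\Big\|\sum_tw_tG_t-\big(\nabla f(x^{(i)})-\nabla f(y)\big)\Big\|
\le\frac4n\Big\|\sum_te^{\im\hat\omega t}\big(G_t-\nabla f(q_t)\big)\Big\|.
\end{equation}
The error is thus a Fourier coefficient of the noise. We control it by replacing the Poisson equation used in \cite{kar} with its version at frequency $\omega$, namely $V-e^{\im\omega}PV=\phi$.

\begin{lemma}\label{lem:fourier}
Let $\nu\phi=0$, $\sup\|\phi\|\le\sigma$ and $u\ge1$. Put $Y=\sum_{t<n}e^{\im\omega t}\phi(Z_t)$. The following hold for every initial state.
\begin{enumerate}
\item[(a)] $|\E\|Y\|^2-nS_\phi(\omega)|\lesssim\tau^2\sigma^2$ and $|S_\phi''|\lesssim\tau^3\sigma^2$.
\item[(b)] With probability at least $1-5e^{-u}$, $\|Y\|^2\lesssim nS_\phi(\omega)u+\tau^2\sigma^2u^2$.
\item[(c)] Let $n\ge\tau$, and let $\phi_t$ be $\mathbb C^d$-valued with $\nu\phi_t=0$ and $\sup\|\phi_t\|\le\sigma$. With probability at least $1-2e^{-u}$, $\|\sum_{t<n}\phi_t(Z_t)\|^2\lesssim n\tau\sigma^2u$.
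\end{enumerate}
\end{lemma}

Part (b) handles the noise at the minimizer $y^\star$. Part (c) handles the change in the noise between $y^\star$ and the queries. By \eqref{eq:qg}, this change contributes a small multiple of the current suboptimality, which the contraction absorbs.

\begin{lemma}\label{lem:epoch}
There are absolute constants $c_3,c$ with the following property. Let $n\ge c_3\Theta\Lambda$ and $\ell\ge1$. Conditionally on the past at the start of the epoch, with probability at least $1-2e^{-\ell}-e^{-\Lambda}$,
\[
\Delta(x^{(K)})\le\frac18\Delta(y)+c\Big(\frac{\kappa v_{\min}+v_0\ell}{\mu Kn}+\frac{\tau^2C\Lambda^3}{\mu n^2}\Big).
\]
\end{lemma}

\noindent\textbf{Lower bounds.} We build a function that forces the algorithm to learn $T\asymp\kappa$ hidden directions one after another. In the usual constructions, a weak correlation with one direction can expose the next. Under additive noise such a correlation is too cheap to obtain. Our function exposes the next direction only in a small ball around a vertex of a hidden cube.

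Let $T\ge2$ be even, let $u_1,\dots,u_T\in\R^d$ be orthonormal, and write $z_j=\langle u_j,x\rangle$. Put
\[
\eta=\frac1{200\sqrt T},\qquad R=10\sqrt T,\qquad \varphi(s)=\int_{-\infty}^s\min\{1,2(r-\eta)_+\}\,dr .
\]
Let $\theta(s)$ equal $1$, $1-2(s-1)^2$, $2(2-s)^2$ and $0$ on $[0,1]$, $[1,\frac32]$, $[\frac32,2]$ and $[2,\infty)$, respectively. Set $\chi_r(x)=\theta(\|x\|/r)$. For $I\subseteq[T]$, let $p_I=\sum_{j\in I}u_j$, and let $\iota(I)$ be the least positive integer not in $I$. For $0\le i\le T$ define
\begin{equation}\label{eq:F}
F_i(x)=\frac12\|x\|^2-\chi_R(x)\sum_{j\le i}\varphi(z_j)-\frac1{100}\sum_{I\subsetneq[i]}\chi_{1/5}(x-p_I)\,z_{\iota(I)},
\end{equation}
and put $F=F_T$. The function $F_i$ depends only on $u_1,\dots,u_i$. The first two terms of $F$ have a small gradient only near the vertices $p_I$. The last term removes the critical points near every vertex except $p_{[T]}$.

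Say that $x$ \emph{touches} $j$ if $\|x\|\le2R$ and $z_j>\eta$. Say that $x$ \emph{reaches} $i$ if $\|x-p_{[i]}\|<2/5$. A point that reaches $i\ge1$ also touches $i$.

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(a)] $F$ is $5$-smooth and $(5\cdot10^6\,T)^{-1}$-P\L, and $F(0)-\min F\le T/4$.
\item[(b)] If $x$ touches no $j>T/2$, then $F(x)-\min F\ge T/10$.
\item[(c)] If $x$ does not reach $i$ and touches no $j>i$, then $\nabla F_l(x)=\nabla F_i(x)$ for all $l\ge i$.
\item[(d)] $\|\nabla F_i-\nabla F_{i-1}\|\le6$ everywhere.
\end{enumerate}
\end{lemma}

Reaching $i$ requires information of order $d$ about $u_i$. By (c), none is available until $i-1$ has been reached. If gradients are scaled by $a$, then (d) and a causal whitening of the noise show that each further query supplies at most order $da^2/\min S$. Each direction therefore costs order $\min S/a^2$ samples. SGD must instead average the noise with nonnegative weights in order to enter each ball, and this costs order $S(0)/a^2$ samples.

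\section{Applications}\label{sec:app}
\subsection{Geometrically Decaying Correlations}
Suppose that $\gamma_j=\sigma^2\rho^{j}$ with $0\le\rho<1$, as for first-order autoregressive noise. Put $r=(1+\rho)/(1-\rho)$. Then
\[
S(\omega)=\frac{\sigma^2(1-\rho^2)}{|1-\rho e^{\im\omega}|^2},\qquad S(0)=r\sigma^2,\qquad \min S=\frac{\sigma^2}r .
\]

\begin{corollary}
For this spectrum and all sufficiently large $k$,
\[
R_k(S,1/8)\asymp\Big(r+\frac\kappa r\Big)\frac{\sigma^2}{\mu k}.
\]
\end{corollary}

In units of $\sigma^2/(\mu k)$, uncorrelated data ($r=1$) have minimax error of order $\kappa$. The hard instance for constant $S$ has independent noise, so the same is true of independent data. At $r=\sqrt\kappa$ the minimax error falls to order $\sqrt\kappa$, while Theorem~\ref{thm:sgd} gives order at least $\kappa^{3/2}$ for SGD. The improvement does not require the chain ever to repeat a sample.

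\subsection{Token Algorithm for Decentralized Linear Regression}
In the setting of \cite[Section 5.1]{kar}, node $i$ holds a least-squares loss $f_i$, the objective is $f=\sum_i\nu_if_i$, and $g(x,i)=\nabla f_i(x)$. The function $\phi(i)=\nabla f_i(x^\star)$ is the same for all minimizers $x^\star$. Suppose the token follows a lazy reversible walk with second eigenvalue $\lambda_2<1$. Then $\gamma_j=\int\lambda^j\varrho(d\lambda)$ for a nonnegative measure $\varrho$ on $[0,\lambda_2]$. Evaluating the spectral density at $0$ and $\pi$ gives
\[
v_0=\int\frac{1+\lambda}{1-\lambda}\,d\varrho\le\frac{2\,\E_\nu\|\phi(Z_0)\|^2}{1-\lambda_2},\qquad
v_{\min}\le\int\frac{1-\lambda}{1+\lambda}\,d\varrho\le\frac12\E_\nu\|\phi(Z_1)-\phi(Z_0)\|^2 .
\]
In the leading term of Theorem~\ref{thm:upper}, the condition number multiplies only the disagreement between \emph{neighboring} nodes. Unlike the variance-reduced method of \cite{even}, the algorithm stores no gradient for each node.

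\subsection{Subsampling with a Minimum Separation}
Let $f=\frac1N\sum_if_i$ be P\L, with nonnegative $L$-smooth losses $f_i$. In $b$-min-sep subsampling \cite[Section 5.2]{kar}, a selected example rests for $b-1$ steps and is then selected with probability $\rho\in(0,1)$ at each step, independently of the other examples. Its selection rate is $p=\rho/(1+\rho(b-1))$. Let $g$ be the sum of the selected gradients divided by $Np$.

The selection times of an example form a renewal process whose gaps have generating function $\Phi(\zeta)=\rho\zeta^b/(1-(1-\rho)\zeta)$. The centered selection indicators have spectral density $p(1-|\Phi|^2)/|1-\Phi|^2$ at $\zeta=e^{\im\omega}\neq1$. Simplifying, for $x\in X^\star$,
\[
S_x(\omega)=\frac{\sum_i\|\nabla f_i(x)\|^2}{N^2p}\cdot\frac{1-\rho}{|1+\rho\sum_{j=1}^{b-1}e^{\im j\omega}|^2}.
\]
Here the quietest frequency is zero, so $v_{\min}=v_0$. The last fraction equals $(1-\rho)(p/\rho)^2$ at zero, compared with $1-p$ for independent subsampling at the same rate. The separation constraint therefore decreases the leading term of Theorem~\ref{thm:upper}, however slowly the chain mixes.

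\section{Conclusion}
Temporal correlation enters the minimax rate of smooth P\L{} optimization through two values of the noise spectrum. The value at zero sets the cost of estimation, and the minimum sets the cost of ill-conditioning. SGD pays the value at zero for both.

The lower bounds are minimax over all noise below a given spectrum, and the dimension of the hard instances may grow with $k$. A particular chain or a fixed low dimension may permit better rates. We have not shown that the burn-in, the second-order term or the iterated logarithm in Theorem~\ref{thm:upper} is optimal. When $v_0=0$ the theorem gives $\log^3k/k^2$, and the sharp rate in that case remains open.

\appendix
\section{Proofs required for Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:fourier}}
Assume $\sigma>0$ and put $\beta_j=2^{1-\lfloor j/\tau\rfloor}$. Every bounded vector-valued $\psi$ satisfies $\|P^j\psi(z)-\nu\psi\|\le\beta_j\sup\|\psi\|$. Moreover, $\sum_j\beta_j=4\tau$, $\sum_jj\beta_j\lesssim\tau^2$ and $\sum_jj^2\beta_j\lesssim\tau^3$.

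\emph{(a)} We have $|\gamma_j|\le\sigma^2\beta_j$, which gives the bound on $S_\phi''$. Applying the mixing bound to $\langle\phi,P^j\phi\rangle$ gives
\[
|\E\langle\phi(Z_s),\phi(Z_{s+j})\rangle-\gamma_j|\le\sigma^2\beta_s\beta_j .
\]
Expanding $\|Y\|^2$ now yields
\[
|\E\|Y\|^2-nS_\phi(\omega)|\le2\sigma^2\sum_{s,j}\beta_s\beta_j+2\sum_jj|\gamma_j|\lesssim\tau^2\sigma^2 .
\]

\emph{(b)} Write $S=S_\phi(\omega)$ and $V=\sum_{j\ge0}e^{\im\omega j}P^j\phi$. Then $\|V\|\le4\tau\sigma$ and $V-e^{\im\omega}PV=\phi$, so
\begin{equation}\label{eq:mart}
Y=V(Z_0)-e^{\im\omega n}V(Z_n)+\sum_{t<n}e^{\im\omega(t+1)}\big(V(Z_{t+1})-PV(Z_t)\big).
\end{equation}
The summands are martingale differences bounded by $8\tau\sigma$. Their conditional second moments are $Q(Z_t)$, where $Q=P\|V\|^2-\|PV\|^2\ge0$. Since $\|PV\|=\|V-\phi\|$,
\[
Q=P\|V\|^2-\|V\|^2+\psi,\qquad\psi=2\operatorname{Re}\langle V,\phi\rangle-\|\phi\|^2 .
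\]
Here $|\psi|\le9\tau\sigma^2$ and $\nu\psi=S$. In particular $S=\nu Q\ge0$. The function $H=\sum_{j\ge0}(P^j\psi-S)-\|V\|^2$ satisfies $H-PH=Q-S$ and $|H|\le52\tau^2\sigma^2$.

Put $\lambda=1/(104\tau^2\sigma^2)$ and $\Psi=1+\lambda H\in[\frac12,\frac32]$. Then
\[
P\Psi=\Psi-\lambda(Q-S)\le\Psi\exp\big(-\lambda(Q-S)/\Psi\big)\le\Psi\exp\big(2\lambda S-\tfrac23\lambda Q\big).
\]
Thus $\Psi(Z_n)\exp\sum_{t<n}(\frac23\lambda Q(Z_t)-2\lambda S)$ is a supermartingale. By Markov's inequality,
\[
\sum_{t<n}Q(Z_t)\le3nS+156\tau^2\sigma^2u
\]
with probability at least $1-3e^{-u}$. Apply \eqref{eq:bern} to the sum in \eqref{eq:mart}.

\emph{(c)} Let $X=\sum_{t<n}\phi_t(Z_t)$. For every $s$, $\E[X\mid\cF_s]$ is within $4\tau\sigma$ of $\sum_{t<\min(s,n)}\phi_t(Z_t)$. The martingale $\E[X\mid\cF_{j\tau}]$, $0\le j\le\lceil n/\tau\rceil$, therefore starts with norm at most $4\tau\sigma$, has increments bounded by $9\tau\sigma$, and ends at $X$. Apply \eqref{eq:azuma}. \qed

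\subsection{The Noise in One Block}
Fix an epoch with anchor $y$ and condition on the past at its start. Write
\[
\phi=g(y^\star,\cdot),\qquad S=S_\phi,\qquad r_t=G_t-\nabla f(q_t)-\phi(Z_t).
\]
Note that $\nu\phi=0$ and $\|\phi\|^2\le C$.

\begin{lemma}\label{lem:block}
Consider a block of $N\ge\tau$ consecutive times in the epoch, starting at $s$. Suppose that $\omega$ and all queries in the block are $\cF_s$-measurable. Let $D$ be the maximum of $\Delta(q_t)$ and $\mu\|q_t-y^\star\|^2$ over the block. There is an $\cF_{s+N}$-measurable $U\ge1$ with $\E[e^{U/2}\mid\cF_s]\le8$ such that
\begin{align}
\frac1N\Big\|\sum_te^{\im\omega t}\phi(Z_t)\Big\|^2&\lesssim S(\omega)U+\frac{\tau^2CU^2}N,\label{eq:b1}\\
\frac1N\Big\|\sum_te^{\im\omega t}r_t\Big\|^2&\lesssim(\sigma_M^2+\mu\Theta D)U+\frac{CU^2}N.\label{eq:b2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\cF_s$ and fix $u\ge1$. Lemma~\ref{lem:fourier}(b) gives \eqref{eq:b1} with $u$ in place of $U$, except with probability $5e^{-u}$.

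Next, $r_t$ is the sum of $M_{t+1}$ and the centered function $g(q_t,\cdot)-g(y^\star,\cdot)-\nabla f(q_t)$ evaluated at $Z_t$. This function has norm at most $2L_g\sqrt{D/\mu}$. By Lemma~\ref{lem:fourier}(c), its Fourier sum has squared norm $\lesssim N\mu\Theta Du$, except with probability $2e^{-u}$.

Finally, $\|M_{t+1}\|^2\le4(\bar BD+C)$. Except with probability $2e^{-u}$,
\[
\Big\|\sum_te^{\im\omega t}M_{t+1}\Big\|^2\lesssim N(\sigma_M^2+\bar BD)u+Cu^2 .
\]
This follows from \eqref{eq:bern} if $u\le N$, and from the triangle inequality if $u>N$.

Let $U$ be the least $u\ge1$ for which both displayed bounds of the lemma hold with the constants just obtained. Then $\Pr(U>u\mid\cF_s)\le9e^{-u}$ for $u\ge1$, so $\E[e^{U/2}\mid\cF_s]\le e^{1/2}+9e^{-1/2}\le8$.
\end{proof}

For $p$ successive disjoint blocks, iterated conditioning and Markov's inequality give
\begin{equation}\label{eq:sumU}
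\Pr(U_1+\dots+U_p>5p+2u)\le e^{-u}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:epoch}}
We take $c_1\ge1$ and $c_3\ge4c_1$, so that $b$ is an integer with $b\ge2\tau$.

\emph{Step 1: the good event.} Apply Lemma~\ref{lem:block} to the anchor block at frequency $0$, to each pilot block at each $\omega\in\Omega$, and to each descent block at $\hat\omega$. Call the resulting variables $U_{\rm a}$, $U_{j,\omega}$ and $U_i$. There are at most $Kn\le e^\Lambda$ of them. By \eqref{eq:sumU} and a union bound, outside an event of probability $2e^{-\ell}+2e^{-3\Lambda}$, all of them are at most $13\Lambda$, and
\begin{equation}\label{eq:good}
U_{\rm a}\le7\ell,\qquad\sum_{i<K}U_i\le5K+2\ell,\qquad\sum_{j\le J}U_{j,\omega}\le13J\quad(\omega\in\Omega).
\end{equation}

\emph{Step 2: the selected frequency.} Let $\hat S^\phi$ and $\hat S^r$ denote $\hat S$ computed from $\phi(Z_t)$ and from $r_t$. Put $\varrho=\tau^2C/b$. By Step 1 and \eqref{eq:qg}, for all $\omega\in\Omega$,
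\begin{equation}\label{eq:pup}
\hat S^\phi(\omega)\lesssim S(\omega)+\varrho\Lambda,\qquad
\hat S^r(\omega)\lesssim\sigma_M^2+\mu\Theta\Delta(y)+\varrho\Lambda .
\end{equation}
We also need the reverse bound
\begin{equation}\label{eq:plow}
S(\omega)\lesssim\hat S^\phi(\omega)+\varrho\qquad(\omega\in\Omega).
\end{equation}
It suffices to consider frequencies at which $S(\omega)$ exceeds a large absolute multiple of $\varrho$. Write $\hat S^\phi(\omega)=J^{-1}\sum_jY_j$, with one term for each block. Conditionally on the past at the start of block $j$, Lemma~\ref{lem:fourier}(a,b) gives $\E Y_j\ge S(\omega)/2$ and $\E Y_j^2\lesssim S(\omega)^2$. By the Paley--Zygmund inequality, $Y_j\ge S(\omega)/4$ with conditional probability at least an absolute constant $p_0>0$.

The number of such blocks stochastically dominates a binomial variable with parameters $J,p_0$. It is therefore at least $p_0J/2$, except with probability $e^{-p_0J/8}$. With $c_1=32/p_0$, a union bound proves \eqref{eq:plow} outside an event of probability $e^{-3\Lambda}$. The total failure probability is at most $2e^{-\ell}+e^{-\Lambda}$.

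Since $S'$ vanishes at a minimum of $S$, Lemma~\ref{lem:fourier}(a) provides $\omega_*\in\Omega$ with $S(\omega_*)-\min S\lesssim\tau^3C/b^2\le\varrho$. At frequencies in $\Omega$, the constant $\nabla f(y)$ contributes nothing to a block sum. Hence $\hat S\le2\hat S^\phi+2\hat S^r$ and $\hat S^\phi\le2\hat S+2\hat S^r$. Combining these facts with $\hat S(\hat\omega)\le\hat S(\omega_*)$, \eqref{eq:pup} and \eqref{eq:plow}, we obtain
\begin{equation}\label{eq:freq}
S(\hat\omega)+\sigma_M^2\lesssim v_{\min}+\mu\Theta\Delta(y)+\frac{\tau^2C\Lambda^2}n .
\end{equation}

\emph{Step 3: descent.} Write $x^{(i+1)}=x^{(i)}-(\nabla f(x^{(i)})+e_i)/L$ and $\cE=\frac1{2L}\sum_{i<K}\|e_i\|^2$. Smoothness gives
\[
\Delta(x^{(i+1)})\le\Delta(x^{(i)})-\frac{\|\nabla f(x^{(i)})\|^2}{2L}+\frac{\|e_i\|^2}{2L}.
\]
By \eqref{eq:pl} and $K\ge3\kappa$,
\begin{equation}\label{eq:contr}
\Delta(x^{(K)})\le e^{-3}\Delta(y)+\cE .
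\end{equation}
Summing the same inequality shows that $\Delta(x^{(i)})\le\Delta(y)+\cE$ and $\sum_{i<K}\|\nabla f(x^{(i)})\|^2\le2L(\Delta(y)+\cE)$. By Cauchy--Schwarz and $K\le4\kappa$,
\[
\mu\|x^{(i)}-y\|^2\le\frac{2\mu K}{L^2}\sum_{j<K}\big(\|\nabla f(x^{(j)})\|^2+\|e_j\|^2\big)\le32(\Delta(y)+\cE).
\]
Together with \eqref{eq:qg}, this shows that every block has $D\le\bar D:=68(\Delta(y)+\cE)$.

The error $e_i$ is the sum of $\bar G-\nabla f(y)$ and the error in \eqref{eq:demod}. Lemma~\ref{lem:block}, Step 1 and \eqref{eq:freq} give
\[
\|e_i\|^2\lesssim\frac{v_0\ell}{Kn}+\frac{v_{\min}U_i}n+\frac{\mu\Theta\Lambda\bar D}n+\frac{\tau^2C\Lambda^3}{n^2}.
\]
Sum over $i$, using \eqref{eq:good}, $K/L\le4/\mu$ and $v_{\min}\le v_0$. This yields
\[
\cE\le c\Big(\frac{\kappa v_{\min}+v_0\ell}{\mu Kn}+\frac{\tau^2C\Lambda^3}{\mu n^2}\Big)+\frac{c\,\Theta\Lambda}n(\Delta(y)+\cE),
\]
where $c$ does not depend on $c_3$. Take $c_3\ge20c$, solve for $\cE$, and substitute in \eqref{eq:contr}. Since $e^{-3}+1/19<1/8$, the lemma follows. \qed

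\subsection{Proof of Theorem~\ref{thm:upper}}
Write $n_j=2^jn_0$ and $\Lambda_j=\log(Kn_j/\delta)$. For $c_2$ large enough, $n_j\ge c_3\Theta\Lambda_j$ for all $j$. Also $\sum_je^{-\Lambda_j}=2\delta/(Kn_0)\le\delta/3$.

Epoch $j$ ends at time $K_0(2^{j+1}-1)$. Let $m$ be the last epoch completed by time $k$. Then $k/8<Kn_m\le k$ and $2^{-(m+1)}\le2K_0/k$. Using Lemma~\ref{lem:epoch} with $\ell=\ell_j$ in epoch $j$ gives
\[
\Delta(\hat x_k)\lesssim\Big(\frac{K_0}k\Big)^3\Delta(x_0)
+\sum_{j\le m}4^{j-m}\frac{\kappa v_{\min}+v_0\ell_j}{\mu k}
+\sum_{j\le m}2^{j-m}\frac{\kappa^2\tau^2C\log^3(k/\delta)}{\mu k^2}.
\]
For the uniform statement, take $\ell_j=\log(8(j+1)^2/\delta)$, which does not depend on $k$, and note that $m+1\le\log_2k$. For fixed $k$, take $\ell_j=\log(8(m-j+1)^2/\delta)$, for which $\sum_{j\le m}4^{j-m}\ell_j\lesssim\log(2/\delta)$. In both cases $\sum_j2e^{-\ell_j}\le\delta/2$. \qed

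\section{Proofs required for Theorem~\ref{thm:lower}}
\subsection{Proof of Lemma~\ref{lem:F}}
The function $\chi_r$ vanishes outside the ball of radius $2r$. It is $(2/r)$-Lipschitz and $(4/r^2)$-smooth. By the product rule, if $\psi(0)=0$ and $\psi$ is $a$-Lipschitz and $b$-smooth, then
\begin{equation}\label{eq:prod}
\chi_r\psi\ \text{ is $5a$-Lipschitz and $(b+12a/r)$-smooth.}
\end{equation}
The second term of $F$ is therefore $5\sqrt T$-Lipschitz and $3.2$-smooth. Call the summands of the third term, including the factor $1/100$, the bumps. Since $z_{\iota(I)}=\langle u_{\iota(I)},x-p_I\rangle$, each bump is $\frac1{20}$-Lipschitz, $0.6$-smooth and bounded by $1/250$. The bumps are supported on disjoint balls of radius $2/5$, all inside $\{\|x\|<R\}$. Thus $F$ is $5$-smooth. Applying \eqref{eq:prod} to $\varphi(z_i)$ also proves (d).

Let $W(s)=s^2/2-\varphi(s)$. Its derivative equals $s$ for $s\le\eta$, equals $2\eta-s$ on $[\eta,\eta+\frac12]$, and equals $s-1$ afterwards. Hence
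\[
|W'(s)|\ge\operatorname{dist}(s,\{0,1\})-2\eta,\qquad\min W=W(1)=-(\tfrac14-\eta),\qquad W\ge0\text{ on }(-\infty,\eta].
\]
Let $x_\perp$ be the component of $x$ orthogonal to all the $u_j$. On $\|x\|\le R$, the first two terms of $F$ equal $\frac12\|x_\perp\|^2+\sum_jW(z_j)$. We bound the gradient in four regions.
\begin{itemize}
\item If $\|x\|\ge R$, then $\|\nabla F\|\ge\|x\|-5\sqrt T\ge\|x\|/2$.
\item If $\|x\|\le R$ and $x$ is at distance at least $1/5$ from every vertex, then $\|\nabla F\|\ge\frac15-2\eta\sqrt T-\frac1{20}\ge\frac1{10}$.
\item If $\|x-p_I\|\le1/5$ with $I\ne[T]$, put $j=\iota(I)$. Then $\langle\nabla F,u_j\rangle=W'(z_j)-\frac1{100}\le\eta-\frac1{100}\le-\frac1{200}$.
\item If $\|x-p_{[T]}\|\le1/5$, then $F(x)=TW(1)+\frac12\|x-p_{[T]}\|^2$.
\end{itemize}
Since $F$ is coercive, its only critical point $p_{[T]}$ is its minimizer, and $\min F=-T(\frac14-\eta)$. Also $F(0)=0$ and $F\le\frac12\|x\|^2+\frac1{250}$. Thus $F-\min F$ is at most $51T$ when $\|x\|\le R$, and at most $\|x\|^2$ otherwise. As $2\cdot51\cdot200^2<5\cdot10^6$, the four cases prove (a).

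For (b), if $\|x\|>2R$ then $F(x)\ge0$, which suffices. Otherwise $z_j\le\eta$ for all $j>T/2$. The inequality $F\ge\sum_jW(z_j)-\frac1{250}$ then gives $F-\min F\ge\frac T2(\frac14-\eta)-\frac1{250}\ge\frac T{10}$.

For (c), the difference $F_l-F_i$ consists of terms $\chi_R\varphi(z_j)$ with $j>i$, the bump at $p_{[i]}$, and bumps at vertices $p_I$ for which $I$ contains some $j>i$. The bump at $p_{[i]}$ has zero gradient unless $x$ reaches $i$. Each other term has zero gradient unless $x$ touches some $j>i$. \qed

\subsection{The Noise and the Scaling}\label{app:noise}
Choose an even trigonometric polynomial $S_1$, of degree $m$ say, with $S/2\le S_1\le S$. If $S$ is constant, take $S_1=S$ and $m=0$. By the Fej\'er--Riesz theorem, $S_1(\omega)=|h(e^{\im\omega})|^2$ for a real polynomial $h(\zeta)=\sum_{j=0}^mh_j\zeta^j$ with no zeros in the closed unit disc.

Let $\varepsilon_t$, $t\ge-m$, be independent and identically distributed, with mean zero, $\|\varepsilon_t\|\le2$ and $\E\|\varepsilon_t\|^2\le1$. Put
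\[
Z_t=(\varepsilon_t,\dots,\varepsilon_{t-m}),\qquad\xi_t=\sum_{j=0}^mh_j\varepsilon_{t-j},\qquad g(x,Z_t)=\nabla f(x)+\xi_t .
\]
This chain has a compact state space and forgets its initial state after $m+1$ steps. The noise has spectral density $\E\|\varepsilon_0\|^2S_1\le S$. The oracle thus meets the requirements of $\cP(S)$ whenever
\[
\tmix\ge m+1,\qquad C\ge8\Big(\sum_j|h_j|\Big)^2 .
\]
These are the thresholds assumed in Section~\ref{sec:res}.

In large dimension $d$ we argue with $\varepsilon_t\sim N(0,I_d/d)$. Replacing $\varepsilon_t$ by $\varepsilon_t\mathbf 1\{\|\varepsilon_t\|\le2\}$ gives admissible innovations. For fixed $k$, this changes the first $k$ responses only on an event whose probability tends to zero as $d\to\infty$, uniformly over algorithms.

For $\kappa\ge\kappa_0$, let $T$ be the largest even integer not exceeding $2\kappa/\kappa_0$, so that $T\ge\kappa/\kappa_0$. For $a>0$ put
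\[
f_i(x)=\frac{5a^2}LF_i\Big(\frac{Lx}{5a}\Big),\qquad f=f_T .
\]
The words ``touch'' and ``reach'' now refer to $Lx/(5a)$. By Lemma~\ref{lem:F}, $f$ is $L$-smooth and $\mu$-P\L, $\|\nabla f_i-\nabla f_{i-1}\|\le6a$, and
\begin{equation}\label{eq:gap}
\Delta(x)\ge\frac{a^2T}{2L}\quad\text{if $x$ touches no $j>T/2$.}
\end{equation}
Moreover $\Delta(0)\le5a^2T/(4L)$. Our choices of $a$ tend to zero as $k\to\infty$, so $\Delta(0)\le\Delta_0$ for large $k$.

\subsection{The Term $\kappa\min S$}
Let $\kappa\ge\kappa_0$ and $k\ge T$. Put $n=\lceil4k/T\rceil\le5k/T$ and $a^2=\min S_1/(1000n)$. Draw $(u_1,\dots,u_T)$ uniformly among orthonormal frames in $\R^d$, independently of the Gaussian innovations. Fix the seed of the algorithm, and treat its output as a final query $q_k$. Below, $o(1)$ refers to $d\to\infty$ and is uniform over algorithms and seeds.

\emph{Step 1: directions are found in order.} Let run $i$ be the execution of the algorithm on $f_i$, with the same noise in every run. Run $i$ depends only on the noise and on $u_1,\dots,u_i$. Given these, each $u_j$ with $j>i$ is uniform on the unit sphere of a subspace of dimension $d-i$.

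Let $\mathcal B$ be the event that, for some $i<j$, one of the queries $q_0,\dots,q_k$ of run $i$ touches $j$. By \eqref{eq:cap},
\[
\Pr(\mathcal B)\le T^2(k+1)\exp\Big(-\frac{(d-T)\eta^2}{8R^2}\Big)=o(1).
\]
Let $t_i$ be the first $t\le k$ at which run $i$ reaches $i$, with $t_i=\infty$ if there is none. Outside $\mathcal B$, Lemma~\ref{lem:F}(c) and induction on time show that every run $l\ge i$ has the same history as run $i$, up to and including the query at time $\min(t_i,k)$. Since run $i-1$ does not touch $i$, it follows that $t_i\le k$ implies $t_{i-1}<t_i$.

\emph{Step 2: each direction takes time.} Let $E_i$ be the event that $\mathcal B$ fails, $t_i\le k$, and $t_i-t_{i-1}\le n$. We claim that $\Pr(E_i)\le1/20$ for large $d$.

Define a hybrid run as follows. It uses $f_i$ for $n$ consecutive responses, beginning with the first query that reaches $i-1$, and uses $f_{i-1}$ at all other times. By Step 1, on $E_i$ the hybrid run agrees with run $i$ through the query at time $t_i$. It therefore reaches $i$ by time $k$.

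The hybrid responses have the form $G_t=\nabla f_{i-1}(q_t)+s_t+\xi_t$ for $0\le t<k$. Here $s_t$ is determined by the frame and $q_0,\dots,q_t$, and $\sum_t\|s_t\|^2\le36na^2$ on every path. Expand $1/h(\zeta)=\sum_{j\ge0}\tilde h_j\zeta^j$, and put
\[
\tilde s_t=\sum_{j=0}^t\tilde h_js_{t-j},\qquad\tilde\varepsilon_t=\varepsilon_t+\tilde s_t,
\]
with $\tilde s_t=0$ for $t<0$. Then
\[
G_t=\nabla f_{i-1}(q_t)+\sum_{j=0}^mh_j\tilde\varepsilon_{t-j}.
\]
Thus the hybrid run is exactly run $i-1$, driven by $\tilde\varepsilon$ in place of $\varepsilon$. Parseval's identity gives $\sum_{t<k}\|\tilde s_t\|^2\le36na^2/\min S_1=0.036$.

The vector $\tilde s_t$ is a function of the frame and $(\tilde\varepsilon_r)_{r<t}$. Given these, $\tilde\varepsilon_t$ has law $N(\tilde s_t,I_d/d)$. Let $\mathbb Q$ be the joint law of the frame and $(\tilde\varepsilon_t)_{t<k}$, and let $\mathbb Q_0$ be that of the frame and $(\varepsilon_t)_{t<k}$. The chain rule for relative entropy gives
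\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_0)=\frac d2\,\E\sum_{t<k}\|\tilde s_t\|^2\le0.018\,d .
\]

Under $\mathbb Q_0$, the queries are independent of $u_i$ given $u_1,\dots,u_{i-1}$. A rescaled query $x$ can reach $i$ only if $u_i$ has inner product at least $\sqrt{21}/5$ with the unit vector along $x-p_{[i-1]}$. By \eqref{eq:cap}, the $\mathbb Q_0$-probability of reaching $i$ by time $k$ is at most $(k+1)e^{-0.42(d-T)}$. By \eqref{eq:kl}, for large $d$,
\[
\Pr(E_i)\le\frac{0.018\,d+\log2}{0.42(d-T)-\log(k+1)}\le\frac1{20}.
\]

\emph{Step 3: counting.} Suppose that $\mathcal B$ fails and the output of run $T$ touches some $j>T/2$. By Step 1, $0\le t_0<t_1<\dots<t_{T/2}\le k$. At most $k/n\le T/4$ of these $T/2$ gaps exceed $n$. Hence at least $T/4$ of the events $E_1,\dots,E_{T/2}$ occur. By Markov's inequality, this has probability at most $1/10$.

Now average over the seed, truncate the innovations, and take $d$ large. By \eqref{eq:gap}, there is a fixed frame for which, with probability at least $3/4$,
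\begin{equation}\label{eq:lb1}
\Delta(\hat x_k)\ge\frac{a^2T}{2L}\ge\frac{T^2\min S_1}{10^4Lk}\gtrsim\frac{\kappa\min S}{\mu k}.
\end{equation}

\subsection{The Term $S(0)\log(1/\delta)$}
Take $d=1$ and innovations with density $p(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Put
\[
\vartheta^2=\frac{\log(1/\delta)}{160k},\qquad f_\pm(x)=\frac\mu2\Big(x\pm\frac{h(1)\vartheta}\mu\Big)^2 .
\]
For large $k$, both instances belong to $\cP(S)$. Their responses are $\mu q_t+\sum_jh_j(\varepsilon_{t-j}\pm\vartheta)$. The output is therefore the same function of the seed and of $k+m\le2k$ independent variables, whose densities are $p(\cdot\mp\vartheta)$ in the two cases.

Since $\|(\sqrt p)'\|_2^2=\pi^2/4$, the Hellinger affinity of these two densities is at least $1-\pi^2\vartheta^2/2\ge1-5\vartheta^2$. By Le Cam's inequality, for large $k$ the two error probabilities of any test sum to at least
\[
\tfrac12(1-5\vartheta^2)^{4k}\ge\tfrac12e^{-40k\vartheta^2}=\tfrac12\delta^{1/4}>2\delta .
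\]
Apply this to the test based on the sign of $\hat x_k$. On one of the two instances, with probability greater than $\delta$,
\begin{equation}\label{eq:lb2}
\Delta(\hat x_k)\ge\frac{h(1)^2\vartheta^2}{2\mu}\ge\frac{S(0)\log(1/\delta)}{640\,\mu k}.
\end{equation}

If $\kappa\ge\kappa_0$, the larger of \eqref{eq:lb1} and \eqref{eq:lb2} proves Theorem~\ref{thm:lower}. If $\kappa<\kappa_0$, then $\kappa\min S\le\kappa_0S(0)$, and \eqref{eq:lb2} suffices. \qed

\section{Proof of Theorem~\ref{thm:sgd}}
Use the function $f$ of Appendix~\ref{app:noise}, with any fixed frame and $a^2=TS_1(0)/(16k)$. Place the truncated Gaussian innovations in the $(d-T)$-dimensional orthogonal complement of the frame.

As $d\to\infty$, the Gram matrix $(\langle\xi_s,\xi_t\rangle)_{0\le s,t<k}$ converges in probability to the positive definite Toeplitz matrix $\Gamma$ with symbol $S_1$. For large $d$, it dominates $\Gamma/2$ with probability at least $3/4$. The rest of the argument is deterministic on this event.

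Multiply the iterates by $L/(5a)$ and the stepsizes by $L/5$. The recursion becomes
\[
x_{t+1}=x_t-\alpha_t\big(\nabla F(x_t)+\xi_t/a\big),\qquad0\le\alpha_t\le1/5 .
\]
Differentiating \eqref{eq:F} shows that
\begin{equation}\label{eq:struct}
(\nabla F(x))_\perp=\lambda(x)x_\perp,\qquad|\langle\nabla F(x),u_i\rangle-\tilde\lambda(x)z_i|\le1.05,
\end{equation}
where $\lambda\in[0.9,1.3]$ and $\tilde\lambda\in[1,1.2]$. Indeed, the derivative of $\chi_R$ adds a number in $[0,2\sqrt T/R]$ to each coefficient. A bump changes $\lambda$ by at most $0.1$ and has gradient of norm at most $1/20$, while $0\le\varphi'\le1$.

Let $t_i$ be the first time at which $x_t$ reaches $i$, so $t_0=0$. The vector $\nabla F_i(x)$ lies in the span of $x,u_1,\dots,u_i$. By Lemma~\ref{lem:F}(c) and induction, $\langle x_t,u_j\rangle=0$ for all $j>i$ and $t\le t_i$. In view of \eqref{eq:gap}, it suffices to show that $t_{T/2}>k$, since then $\Delta(x_k)\ge T^2S_1(0)/(32Lk)$ in the original scale.

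Suppose that $t_{T/2}\le k$. Then $t_0<\dots<t_{T/2}$. Fix $1\le i\le T/2$ and let $\mathcal T=\{t_{i-1},\dots,t_i-1\}$. During $\mathcal T$, the coordinate $z_i$ moves from $0$ to above $3/5$. By \eqref{eq:struct}, step $s$ increases $|z_i|$ by at most $1.05\alpha_s$. Hence $\sum_{s\in\mathcal T}\alpha_s\ge4/7$.

Again by \eqref{eq:struct},
\[
(x_{t_i})_\perp=-\frac1a\sum_{s<t_i}c_s\xi_s,\qquad c_s=\alpha_s\prod_{s<r<t_i}\big(1-\alpha_r\lambda(x_r)\big)\ge0 .
\]
Set $c_s=0$ for $s\ge t_i$. Since $\|(x_{t_i})_\perp\|<2/5$, we have $c^\top\Gamma c\le0.32a^2$. On the other hand, telescoping gives
\[
1.3\sum_{s\in\mathcal T}c_s\ge1-\prod_{s\in\mathcal T}\big(1-\alpha_s\lambda(x_s)\big)\ge1-e^{-0.9\cdot4/7}>0.39 .
\]
Cauchy--Schwarz in the frequency domain now yields
\[
0.09\le\Big(\sum_{s\in\mathcal T}c_s\Big)^2\le c^\top\Gamma c\cdot\frac1{2\pi}\int_0^{2\pi}\frac{|\sum_{s\in\mathcal T}e^{\im\omega s}|^2}{S_1(\omega)}\,d\omega .
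\]
Let $\rho_j$ be the Fourier coefficients of the smooth function $1/S_1$, and put $c_S=\sum_j|j\rho_j|<\infty$. The last factor equals $\sum_j(|\mathcal T|-|j|)_+\rho_j$, which is at most $|\mathcal T|/S_1(0)+c_S$. Therefore
\[
\frac{t_i-t_{i-1}}{S_1(0)}+c_S\ge\frac1{4a^2}.
\]
Summing over $i\le T/2$ gives $k/S_1(0)+Tc_S/2\ge T/(8a^2)=2k/S_1(0)$. This is false once $k>Tc_SS_1(0)/2$. \qed

\section{Some Useful Results}
We have used the following standard facts.

\emph{Martingale inequalities} \cite[Theorems 3.4 and 3.5]{pinelis}. Let $D_1,\dots,D_n$ be martingale differences in a Hilbert space with $\|D_t\|\le a$. For $u,v>0$,
\begin{gather}
\Pr\Big(\Big\|\sum_tD_t\Big\|^2>4vu+a^2u^2,\ \ \sum_t\E[\|D_t\|^2\mid\cF_{t-1}]\le v\Big)\le2e^{-u},\label{eq:bern}\\
\Pr\Big(\Big\|\sum_tD_t\Big\|^2>2na^2u\Big)\le2e^{-u}.\label{eq:azuma}
\end{gather}
The first is the Bernstein form of the cited bound, applied to the martingale stopped before its predictable variation exceeds $v$.

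\emph{Spherical caps} \cite[Lemma 2.2]{ball}. If $u$ is uniform on the unit sphere of an $N$-dimensional subspace and $\|e\|\le1$, then
\begin{equation}\label{eq:cap}
\Pr(\langle u,e\rangle\ge s)\le e^{-Ns^2/2},\qquad 0<s<1 .
\end{equation}

\emph{Testing inequalities} \cite[Chapter 2]{tsybakov}. Data processing for relative entropy gives, for every event $E$ with $\mathbb Q_0(E)<1$,
\begin{equation}\label{eq:kl}
\mathbb Q(E)\le\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_0)+\log2}{\log(1/\mathbb Q_0(E))}.
\end{equation}
Le Cam's inequality states that the two error probabilities of any test between densities $p$ and $q$ sum to at least $\frac12(\int\sqrt{pq})^2$.

\end{document}
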